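\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\newcommand{\cro}{\ast_c}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\textbf{Iterated choice revision on belief bases:\\ the threshold for convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
\noindent
An agent with a finite consistent belief base repeatedly performs choice revision by sets of sentences, each containing at least one truth. She remembers nothing except her current base. We ask whether she can ensure that every sentence is added or removed only finitely often. We work in classical propositional logic with countably infinitely many atoms, and with operators satisfying inclusion, success, consistency and core-retainment. Let the inputs have at most $k$ members, and let the minimal inconsistent sets of sentences encountered have at most $r$ members. We prove that the answer is determined by $\lambda=(k-1)(r-1)$. If $\lambda=0$, a deterministic operator suffices. If $\lambda=1$, no deterministic operator and no randomized internal choice revision suffices, but a randomized external choice revision converges with probability one. If $\lambda\geq 2$, every randomized operator fails, with probability arbitrarily close to one, on some initial base and input sequence fixed in advance. This last result needs infinitely many sentences.
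\end{abstract}

\section{Introduction}

In choice revision \citep{Fuhrmann88} an agent is offered a set of sentences and comes to believe some of them. A typical setting, described by \citet{Falappa12}, is that of an agent who collects reports from several informants and trusts only a part of what she hears. \citet{Zhang18a} models the operation on belief sets. For belief bases, \citet{Zhang18b} constructs and axiomatizes two versions: \textit{internal} choice revision, which first makes room and then chooses what to accept, and \textit{external} choice revision, which proceeds in the opposite order.

These results concern a single step. But informants keep reporting, and an agent who has to choose among their reports will sometimes choose a falsehood. The model therefore raises the question whether she can recover from her mistakes. Suppose that the world does not change and that every input contains a true sentence. Can she revise so that her opinion on each sentence eventually stops changing? If so, she also learns everything that follows from the inputs that keep recurring (Observation~\ref{obs:limit}).

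The task is easy for ordinary revision, where a true input never introduces a false belief. It is also easy for an agent who keeps a record of past inputs (Observation~\ref{obs:memory}). The difficulty is specific to choice revision on bases. By the inclusion postulate, an agent who receives $\{\varphi,\psi\}$ may store $\varphi$ or $\psi$, but may not introduce $\varphi\vee\psi$, although the disjunction is all that she has learned.

We answer the question for all operators, deterministic or randomized, which depend only on the current base and input and satisfy inclusion, success, consistency and core-retainment. The class covers both of Zhang's constructions, as long as their outcomes are consistent. Let $k$ bound the size of the inputs, and let $r$ bound the size of the minimal inconsistent sets of sentences encountered. In a classical propositional language with infinitely many atoms, convergence can be guaranteed exactly as follows (Theorem~\ref{thm:main}).

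\begin{center}
\begin{tabular}{lccc}
$(k-1)(r-1)$ & $0$ & $1$ & $\geq 2$\\ \hline
by some deterministic operator & yes & no & no\\
by some randomized internal choice revision & yes & no & no\\
by some randomized external choice revision & yes & yes & no\\
by some operator in the class & yes & yes & no
\end{tabular}
\end{center}

\noindent Thus, when beliefs and reports are literals, an agent can cope with two informants by tossing coins, but she cannot cope with three. When arbitrary sentences are allowed, she cannot cope with two. The negative entries in the last column require infinitely many sentences. The failure of deterministic operators occurs already with two atoms, and does not depend on core-retainment.

Our question differs from those usually studied under the heading of learning by belief revision \citep{MartinOsherson97,Kelly99,Baltag19}. There each input is a single piece of evidence, and the learner typically has access to the accumulated data or to a plausibility order that stores them. Operators for unreliable sources, such as those of \citet{SingletonBooth22}, likewise take the whole sequence of reports as their argument.

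The closest mathematical precedents come from the study of algorithms. Accepting a random member of a violated clause is the walk of \citet{Papadimitriou91} and \citet{Schoening99}. The number $(k-1)(r-1)$ is the ratio of bad to good moves in Sch\"oning's analysis of that walk for constraints on $k$ variables with $r$ values. Our convergent operator adapts the harmonic rule of \citet{RaghavanSnir94}. Lower bounds for memoryless server algorithms were proved by \citet{Chiplunkar13} and \citet{Christou20}. In their setting an algorithm is a fixed probability vector on finitely many servers, and the adversary observes its moves. Our main impossibility theorem needs a different argument, since the probabilities may depend in any way on the whole base and input, the inputs are fixed in advance, and the conclusion is that convergence fails altogether.

Section~\ref{sec:prelim} fixes notation and recalls the two constructions. Section~\ref{sec:tools} introduces randomized operators and convergence. Section~\ref{sec:positive} constructs a convergent operator, and Section~\ref{sec:negative} gives the impossibility theorems. Section~\ref{sec:conclusions} lists open questions. The theorems are proved in the appendix.

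\section{Preliminaries}\label{sec:prelim}

The language $\mathcal{L}$ is built from countably infinitely many atoms with the usual connectives, and its logic is classical. In this article a \textit{base} is a finite consistent subset of $\mathcal{L}$, and an \textit{input} is a finite subset of $\mathcal{L}$ with at least one consistent member. A \textit{conflict} is an inclusion-minimal inconsistent set. We write $X\sd Y$ for symmetric difference.

A \textit{partial meet contraction} of a set $X$ by $\varphi$ is the intersection of a non-empty selection of the maximal subsets of $X$ that do not imply $\varphi$, or $X$ itself if there are none \citep{AGM85}. It is \textit{full meet} if all of them are selected. For a base $K$ and an input $A$, the outcomes of Zhang's constructions can be described as follows.

\begin{DEF}[{\citealp{Zhang18b}}]$\,$
\begin{enumerate}
\item An internal choice revision takes a partial meet contraction $K'$ of $K$ by $\neg\bigvee A$, and returns a consistent set $X$ with $K'\subseteq X\subseteq K'\cup A$ and $X\cap A\neq\emptyset$.
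\item An external choice revision takes a set $X$ with $K\subseteq X\subseteq K\cup A$ and $X\cap A\neq\emptyset$. It returns $K$ if $X=K$, and otherwise a partial meet contraction of $X$ by $\neg\bigwedge(X\setminus K)$.
\end{enumerate}
\end{DEF}

\section{Tools for studying iterated choice revision}\label{sec:tools}

\subsection{Randomized operators}

\begin{DEF}
A choice operator $\cro$ assigns to each base $K$ and input $A$ a probability distribution over sets of sentences, such that every outcome $K\cro A$ of positive probability satisfies:
\begin{enumerate}
\item[] $K\cro A\subseteq K\cup A$ (\textbf{inclusion}).
\item[] $A\cap(K\cro A)\neq\emptyset$ (\textbf{success}).
\item[] $K\cro A$ is consistent (\textbf{consistency}).
\end{enumerate}
It is admissible iff every such outcome also satisfies:
\begin{enumerate}
\item[] Each member of $K\setminus(K\cro A)$ belongs to a conflict contained in $K\cup A$ (\textbf{core-retainment}).
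\end{enumerate}
It is deterministic iff each distribution has a single outcome. It is internal (external) iff each outcome of positive probability is an outcome of some internal (external) choice revision of $K$ by $A$.
\end{DEF}

Core-retainment, in a form adapted from \citet{Hansson97}, is a weak requirement of minimal change. It only forbids giving up a belief that takes part in no contradiction. We assume no symmetry, computability or independence of syntax.

\begin{OBS}\label{obs:admissible}
Internal and external choice operators are admissible. Internal ones also satisfy:
\begin{enumerate}
\item[] If some member of $A$ is consistent with $K$, then $K\subseteq K\cro A$ (\textbf{inertia}).
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{obs:admissible}]
Let $\varphi\in K\setminus(K\cro A)$. Then some maximal subset $Y$ selected in the contraction omits $\varphi$. In the internal case, $Y\cup\{\psi\}$ is consistent for some $\psi\in A$, whereas $Y\cup\{\varphi\}$ implies $\neg\bigvee A$. In particular $K$ refutes every member of $A$, which gives inertia. In the external case, $Y\cup(X\setminus K)$ is consistent and becomes inconsistent when $\varphi$ is added. In both cases we have a consistent $Z\subseteq K\cup A$ with $Z\cup\{\varphi\}$ inconsistent, and every conflict in $Z\cup\{\varphi\}$ contains $\varphi$.
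\end{proof}

\subsection{Problems and convergence}

\begin{DEF}$\,$
\begin{enumerate}
\item A problem consists of a base $K_0$ and inputs $A_1,A_2,\ldots$ such that a single valuation makes some member of every $A_t$ true. Its agenda is $K_0\cup\bigcup_t A_t$.
\item It is a $(k,r)$-problem iff every input has at most $k$ members and every conflict contained in the agenda has at most $r$ members.
\item The run of $\cro$ is given by $K_t=K_{t-1}\cro A_t$, with fresh randomness at each step. It converges iff each sentence belongs to $K_t\sd K_{t-1}$ for only finitely many $t$.
\item $\cro$ solves the problem iff its run converges with probability one.
\end{enumerate}
\end{DEF}

The valuation represents the actual world. The initial beliefs need not be true in it. The inputs are fixed beforehand and cannot react to the agent's random choices. A request to make up one's mind about $\varphi$ is the input $\{\varphi,\neg\varphi\}$, which contains a truth in every world.

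\begin{enumerate}
\item[] \textbf{Example 1:} Let $K_0=\{\neg p,\neg q\}$ and let the inputs alternate between $\{p,q\}$ and $\{\neg p\}$. This is a $(2,2)$-problem, with $p$ false and $q$ true. An agent who answers $\{p,q\}$ by exchanging $\neg p$ for $p$ returns to $K_0$ again and again. An agent who tosses a coin between $p$ and $q$ almost surely reaches $\{\neg p,q\}$, where she can stay.
\end{enumerate}

Convergence implies that recurring information is learned.

\begin{OBS}\label{obs:limit}
Suppose that a run converges, and that $\varphi$ follows from the sentences $\bigvee A$, where $A$ ranges over the inputs occurring infinitely often. Then $K_t$ implies $\varphi$ for all large $t$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{obs:limit}]
By success, each such $A$ has a member that is believed infinitely often, and hence from some time on. By compactness, finitely many of these inputs suffice to imply $\varphi$.
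\end{proof}

Next, nothing is gained by asking only for a fixed positive chance of convergence.

\begin{OBS}\label{obs:zeroone}
Let $\Phi\subseteq\mathcal{L}$ and $\eta>0$. If the run of a choice operator converges with probability at least $\eta$ on every $(k,r)$-problem whose agenda is contained in $\Phi$, then the operator solves all these problems.
\end{OBS}

\begin{proof}[Proof for Observation \ref{obs:zeroone}]
The base $K_t$ and the inputs $A_{t+1},A_{t+2},\ldots$ form another such problem. So the conditional probability of convergence, given the first $t$ steps, is always at least $\eta$. By L\'evy's zero--one law it tends almost surely to the indicator of convergence, which is therefore $1$.
\end{proof}

Finally, the postulates cause no difficulty for an agent with additional memory.

\begin{OBS}\label{obs:memory}
There is a deterministic procedure which, given access to all past inputs, converges on every problem and obeys inclusion, success, consistency and core-retainment at each step.
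\end{OBS}

\begin{proof}[Proof for Observation \ref{obs:memory}]
Let $v_t$ be the lexicographically least valuation satisfying $\bigvee A_1,\ldots,\bigvee A_t$. The sequence $(v_t)$ is lexicographically non-decreasing. By induction along the atoms, the value of each atom, and thus of each sentence, is eventually constant. Choose $\varphi\in A_t$ true at $v_t$, and let $K_t$ be a maximal consistent subset of $K_{t-1}\cup\{\varphi\}$ containing all its members that are true at $v_t$. The four postulates hold. At step $t$ only a sentence true at $v_t$ is added and only sentences false at $v_t$ are removed, so the run converges.
\end{proof}

\section{Constructing convergent choice revision}\label{sec:positive}

For a base $K$ and a consistent sentence $\varphi$, let $D(K,\varphi)$ be the set of members of $K$ that belong to some conflict in $K\cup\{\varphi\}$, and put
\[K\circ\varphi=(K\setminus D(K,\varphi))\cup\{\varphi\}.\]
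Fix positive weights $\mu(\varphi)$ with $\sum_{\varphi\in\mathcal{L}}\mu(\varphi)=1$, and let $\mu(X)$ be the total weight of the set $X$.

\begin{DEF}[Harmonic choice revision]
If $K\cap A\neq\emptyset$, harmonic choice revision returns $K$. Otherwise it draws a consistent $\varphi\in A$ with probability proportional to $1/\mu(K\sd(K\circ\varphi))$ and returns $K\circ\varphi$.
\end{DEF}

So the agent prefers small changes, but gives every consistent report a chance.

\begin{OBS}\label{obs:harmonic}
Harmonic choice revision is an external choice operator, and it satisfies $K\cro\{\varphi\}=K\circ\varphi$. This equation is also satisfied by a deterministic internal choice operator.
\end{OBS}

\begin{proof}[Proof for Observation \ref{obs:harmonic}]
Every conflict in $K\cup\{\varphi\}$ contains $\varphi$. A sentence in no such conflict belongs to every maximal consistent subset of $K\cup\{\varphi\}$. If $\psi\in K$ lies in such a conflict $C$, then $C\setminus\{\psi\}$ extends to a maximal consistent subset containing $\varphi$ but not $\psi$. Hence $K\circ\varphi$ is the intersection of the maximal consistent subsets of $K\cup\{\varphi\}$ that contain $\varphi$. It is consistent, and it results from adding $\varphi$ and performing full meet contraction by $\neg\varphi$, in either order. Adding first gives the claim about harmonic choice revision. Contracting first shows that every internal choice revision based on full meet satisfies the equation.
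\end{proof}

\begin{THE}[Convergence]\label{thm:positive}$\,$
\begin{enumerate}
\item If $k=1$ or $r=1$, every admissible operator satisfying $K\cro\{\varphi\}=K\circ\varphi$ solves all $(k,r)$-problems.
\item Harmonic choice revision solves all $(2,2)$-problems. On each of them, the expected number of times that $\varphi$ is added or removed is at most $3/\mu(\varphi)^2$.
\item Harmonic choice revision solves every problem with a finite agenda.
\end{enumerate}
\end{THE}

Agendas whose conflicts are pairs include all sets of consistent conjunctions of literals. In social choice the same condition characterizes median spaces \citep{NehringPuppe07}.

\section{Limits of convergence}\label{sec:negative}

\subsection{Deterministic choice revision}

One might hope to escape the cycle of Example 1 by discarding beliefs in some systematic way. The next theorem excludes this, since it does not assume core-retainment.

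\begin{THE}[Impossibility for deterministic operators]\label{thm:det}
For every deterministic choice operator there are jointly inconsistent sentences $\alpha,\beta$ and two-element inputs $A,B$, all built from two atoms, such that
\[\{\alpha\}\cro A=\{\beta\},\qquad \{\beta\}\cro B=\{\alpha\},\]
and the base $\{\alpha\}$ with the inputs $A,B,A,B,\ldots$ is a $(2,2)$-problem.
\end{THE}

\subsection{Internal choice revision}

\citet{Zhang18b} tentatively favours the internal construction as a model of making up one's mind, because it guarantees consistency. For iterated choice revision there is a consideration on the other side. By inertia, a false belief can force an internal reviser to accept further falsehoods without itself being put at risk.

\begin{THE}[Impossibility for internal operators]\label{thm:internal}
Let $\cro$ be an admissible operator satisfying inertia, and let $\eta>0$. There is a $(2,2)$-problem, whose agenda consists of conjunctions of literals, on which the run of $\cro$ converges with probability less than $\eta$.
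\end{THE}

\subsection{Arbitrary admissible operators}

Our principal result is that no admissible operator improves on the bounds in the first two parts of Theorem~\ref{thm:positive}.

\begin{THE}[Impossibility for randomized operators]\label{thm:random}
Let $k,r$ be positive integers with $(k-1)(r-1)\geq 2$, let $\cro$ be admissible, and let $\eta>0$. There is a $(k,r)$-problem on which the run of $\cro$ converges with probability less than $\eta$. If $r=2$, its agenda can be taken to consist of literals.
\end{THE}

The proof measures the harm of a false belief by the probability with which truthful inputs can use it to disturb one of two fixed groups of sentences. Convergence implies that involving further sentences increases this harm by at most a constant factor. On the other hand, while one error is being corrected the agent commits others, and on geometric average these multiply the harm by $(k-1)(r-1)$, up to a small loss. Repeating this step exceeds any constant.

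\begin{THE}[Threshold for convergence]\label{thm:main}
Let $k,r$ be positive integers and $\lambda=(k-1)(r-1)$.
\begin{enumerate}
\item Some deterministic admissible operator solves all $(k,r)$-problems iff $\lambda=0$.
\item Some internal choice operator solves all $(k,r)$-problems iff $\lambda=0$.
\item Some admissible operator solves all $(k,r)$-problems iff $\lambda\leq1$. In that case harmonic choice revision, which is external, does so.
\end{enumerate}
\end{THE}

\section{Conclusions}\label{sec:conclusions}

We have determined for which sizes of inputs and conflicts an admissible operator can guarantee convergence when the belief base is the agent's only memory. Apart from the cases without choice ($k=1$) and without conflicting sentences ($r=1$), there is exactly one positive case, $k=r=2$. There the agent must randomize. She must also be prepared to accept a report that contradicts her beliefs even when a compatible report is available, which external choice revision permits and internal choice revision does not.

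Three questions remain open. We do not know whether Theorem~\ref{thm:random} holds without core-retainment, as Theorem~\ref{thm:det} does. Our classification concerns all agendas with given bounds, and it would be useful to characterize the individual infinite agendas that allow convergence. Finally, Observation~\ref{obs:memory} invites the question of how little additional memory suffices, for instance whether an ordering of the base would be enough.

\section*{Appendix: proofs}

\begin{proof}[Proof for Theorem \ref{thm:positive}]
Fix a valuation making some member of every input true, and let $W$ be the set of sentences true in it. Every conflict contains a false sentence. Hence:
\begin{enumerate}
\item[$(\dagger)$] If $\varphi\in W$, then either $K\circ\varphi=K\cup\{\varphi\}$, or $K\circ\varphi$ has fewer false members than $K$.
\end{enumerate}

\textit{1.} If $r=1$, core-retainment forbids all removals. If $k=1$, only true sentences are added, so by $(\dagger)$ at most $|K_0|$ steps remove anything. In both cases the run is eventually increasing, and so converges.

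\textit{2.} Put $d_t=\mu(K_t\sd W)\in[0,1]$. Condition on the run up to $K=K_{t-1}$, and suppose that $K\cap A_t=\emptyset$. Fix $\varphi\in A_t\cap W$ and let $X=d_t-d_{t-1}$. Let $Y=-\mu(K\sd K_t)$ if $\varphi$ is drawn, and $Y=\mu(K\sd K_t)$ otherwise. By the choice of probabilities, $\Ex Y=0$ if $A_t$ has two consistent members, and $\Ex Y<0$ if it has one.

Each member of $D(K,\varphi)$ forms a two-element conflict with $\varphi$, and is therefore false. So $X=Y$ when $\varphi$ is drawn. In every case $X\leq Y$ and $|X|\leq|Y|\leq1$. Thus $\Ex X\leq0$ and $Y^2-X^2\leq2(Y-X)$. With $F(d)=4d-d^2$ we obtain
\[\Ex Y^2\leq \Ex X^2-2\Ex X\leq\Ex X^2-(4-2d_{t-1})\Ex X=F(d_{t-1})-\Ex F(d_t).\]
If $K\cap A_t\neq\emptyset$, nothing changes. Since $0\leq F\leq3$ on $[0,1]$, summation gives
\[\Ex\sum_t\mu(K_t\sd K_{t-1})^2\leq3.\]
Each addition or removal of a sentence $\psi$ contributes at least $\mu(\psi)^2$ to this sum. This proves the bound. As $\mathcal{L}$ is countable, the run converges almost surely.

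\textit{3.} Let the agenda have $N$ members. Only finitely many pairs $(K,A)$ can occur, so there is $\rho>0$ such that at each change a true sentence is drawn with probability at least $\rho$. By $(\dagger)$, such a draw lowers the pair $(|K\setminus W|,-|K|)$ lexicographically. Hence there cannot be $m=(N+1)^2$ successive changes all made by true draws. The probability of at least $lm$ changes is thus at most $(1-\rho^m)^l$, which tends to $0$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:det}]
Suppose that there are no such $\alpha,\beta,A,B$. Consider three consistent, pairwise inconsistent sentences $\alpha,\beta,\gamma$ in the atoms $p,q$. By inclusion, success and consistency, $\{\alpha\}\cro\{\beta,\gamma\}$ is $\{\beta\}$ or $\{\gamma\}$. Treating $\beta$ and $\gamma$ in the same way, we obtain a map from the triple to itself without fixed points. It cannot interchange $\alpha$ and $\beta$, because alternating $\{\beta,\gamma\}$ and $\{\alpha,\gamma\}$ is a $(2,2)$-problem with $\gamma$ true. The same holds for the other pairs. So:
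\begin{enumerate}
\item[$(\star)$] On each such triple the map is a cycle of length three.
\end{enumerate}

Let $\sigma_1,\ldots,\sigma_4$ be $p\wedge q$, $p\wedge\neg q$, $\neg p\wedge q$, $\neg p\wedge\neg q$. For $i\neq j$ fix a sentence $\chi_{ij}=\chi_{ji}$ in $p,q$ equivalent to $\neg(\sigma_i\vee\sigma_j)$. Write $i\to j$ iff $\{\sigma_i\}\cro\{\sigma_j,\chi_{ij}\}=\{\sigma_j\}$. By $(\star)$, exactly one of $i\to j$ and $j\to i$ holds. There are six arrows and four indices, so there are distinct $i,j,l$ with $i\to j$ and $i\to l$.

The inputs $\{\sigma_j,\chi_{ij}\}$ and $\{\sigma_i,\sigma_l\}$ both contain a truth when $\sigma_l$ is true, and all conflicts among these four sentences are pairs. Since $i\to j$, our supposition excludes $\{\sigma_j\}\cro\{\sigma_i,\sigma_l\}=\{\sigma_i\}$. So this outcome is $\{\sigma_l\}$. Symmetrically, $i\to l$ gives $\{\sigma_l\}\cro\{\sigma_i,\sigma_j\}=\{\sigma_j\}$. This contradicts $(\star)$ for the triple $\sigma_i,\sigma_j,\sigma_l$.
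\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:internal}]
By Observation~\ref{obs:zeroone}, it suffices to find a problem of the stated kind that is not solved. Take distinct atoms $p,q,s,u_1,u_2,\ldots$, and put
\[\chi_n=\neg s\wedge\neg u_n,\qquad B_n=\{p,q,u_1,\ldots,u_{n-1}\}.\]
Among the sentences used below, the conflicts are $\{p,\neg p\}$, $\{q,\neg q\}$, $\{s,\chi_n\}$ and $\{u_n,\chi_n\}$. Let $e_n$ be the probability that $p\notin(B_n\cup\{\chi_n\})\cro\{\neg p,u_n\}$. If $p$ is retained in this revision, the postulates force the outcome $B_{n+1}$.

\textit{Case 1: $\sum_n e_n<\infty$.} Choose $m$ with $\sum_{n\geq m}e_n<1/2$. Start from $B_m$, and for $n=m,m+1,\ldots$ give the inputs
\[\{\neg p,s\},\quad\{\chi_n\},\quad\{\neg p,u_n\}.\]
Each contains a truth when all atoms are false. From $B_n$, the first input leads to $B_n\cup\{s\}$ by inertia. The second leads to $B_n\cup\{\chi_n\}$, and the third leads to $B_{n+1}$ with probability $1-e_n$. So with probability greater than $1/2$, the sentence $s$ is added and removed at every stage.

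\textit{Case 2: $\sum_n e_n=\infty$.} Start from $B_1$, and for $n=1,2,\ldots$ give the inputs
\[\{\neg q,\chi_n\},\quad\{\neg p,u_n\},\quad\{p\},\quad\{u_n\}.\]
Each contains a truth when $q$ is false and the other atoms are true. From $B_n$, the first input leads to $B_n\cup\{\chi_n\}$ by inertia. The second removes $p$ with probability $e_n$. Whatever its outcome, the last two lead to $B_{n+1}$. The stages are therefore independent, and by the second Borel--Cantelli lemma $p$ is almost surely removed infinitely often.
\end{proof}

\subsection*{Preparations for Theorem \ref{thm:random}}

Fix $k,r$ with $\lambda=(k-1)(r-1)\geq2$, so that $k,r\geq2$. For each positive integer $i$, called a \textit{cell}, take new atoms $\gamma_{i,1},\ldots,\gamma_{i,r-1}$, and let $\gamma_{i,r}$ be the negation of their conjunction. Put $\Gamma_i=\{\gamma_{i,1},\ldots,\gamma_{i,r}\}$ and $\Gamma=\bigcup_i\Gamma_i$. The conflicts in $\Gamma$ are exactly the sets $\Gamma_i$. For $r=2$, all members of $\Gamma$ are literals.

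\medskip
\noindent\textbf{Standing assumption for Lemmas \ref{lem:basic}--\ref{lem:gain}.} The operator $\cro$ is admissible and solves every $(k,r)$-problem whose agenda is contained in $\Gamma$.
\medskip

From now on bases and inputs are subsets of $\Gamma$, and inputs have at most $k$ members. For a function $x$ from a set of cells to $\{1,\ldots,r\}$, put
\[K_x=\{\gamma_{i,v}\mid i\in\operatorname{dom}x,\ v\neq x(i)\}.\]
This is a maximal consistent subset of $\bigcup_{i\in\operatorname{dom}x}\Gamma_i$. If the domain is finite, we call $x$ a \textit{state} and identify it with the base $K_x$. Two states are \textit{neighbours} iff they have the same domain and differ at exactly one cell.

An input is \textit{true at} $x$ iff it meets $K_x$, and it \textit{uses} cell $i$ iff it meets $\Gamma_i$. A step \textit{changes} cell $i$ iff it adds or removes a member of $\Gamma_i$. A \textit{plan} is a finite sequence of inputs, possibly drawn at random from finitely many such sequences. All such draws are independent of each other and of the operator's randomness. A plan is true at $x$ iff every input that can occur in it is true at $x$.

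For a non-empty set $H$ of states with common non-empty domain $T$, fix a list of all inputs that use only cells in $T$ and are true at every member of $H$. To \textit{force} $H$ is to present this list many times in succession.

\begin{LEM}\label{lem:basic}$\,$
\begin{enumerate}
\item An input changes only cells that it uses. If $x\subseteq x'$ are states, presenting the members of $K_{x'}\setminus K_x$ as singletons takes $x$ to $x'$.
\item An input that is true at a state $x$ and uses only cells in $\operatorname{dom}x$ leaves $x$ unchanged.
\item Suppose that $|H|\leq2$, or that $|T|=k$ and $H$ is the set of all neighbours of some state with domain $T$. Force $H$, starting from any base. As the number of repetitions grows, the distribution of the result converges. Its limit is concentrated on bases that agree with a member of $H$ on the cells in $T$, and with the starting base elsewhere.
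\end{enumerate}
\end{LEM}

\begin{proof}[Proof for Lemma \ref{lem:basic}]
\textit{1.} By core-retainment, a member of $\Gamma_i$ can be removed only if $\Gamma_i\subseteq K\cup A$. Since $K$ is consistent, $A$ then uses $i$. Both claims follow, using inclusion and success.

For the other parts, note that repeating forever a finite list of inputs true at one state gives a problem with a finite agenda. By the standing assumption its run is almost surely eventually constant. By success, the final base meets every input in the list.

\textit{2.} Start from $x$ and repeat the list consisting of the given input and all singletons from $K_x$. The final base includes $K_x$, so by maximality it is $K_x$. If the given input changed $K_x$ with positive probability, the run would almost surely not remain at $K_x$ forever.

\textit{3.} It suffices to show that a base $K$ meeting all listed inputs includes $K_y$ for some $y\in H$. Let $|H|\leq2$. If the claim failed, choosing a sentence from each $K_y\setminus K$ would give a listed input that misses $K$.

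Now let $H$ be the set of neighbours of $x$. Every pair of sentences from one $\Gamma_i$, $i\in T$, is listed. So $K$ omits exactly one sentence from each of these cells, and agrees on $T$ with some state $y$. If $y=x$, then $\{\gamma_{i,x(i)}\mid i\in T\}$ is a listed input that misses $K$. If $y$ differs from $x$ at two cells $i,j$, then $\{\gamma_{i,y(i)},\gamma_{j,y(j)}\}$ misses $K$. It is listed, since each neighbour of $x$ agrees with $x$ at $i$ or at $j$. Hence $y\in H$.
\end{proof}

We force only sets of these two kinds. A plan contains finitely many forcings, and from a given state it can reach only finitely many bases. We may therefore calculate with the limiting distributions, at the cost of a total error that can be made arbitrarily small.

\begin{LEM}\label{lem:concat}
There do not exist a cell $j$, a number $\varepsilon>0$, states $z_0,z_1,\ldots$, and plans $\Pi_1,\Pi_2,\ldots$ all true at one function $w$, such that each $\Pi_n$, started at $z_{n-1}$,
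\begin{enumerate}
\item ends in $z_n$ with probability at least $1-2^{-n-1}$, and
\item changes cell $j$ at some step with probability at least $\varepsilon$.
\end{enumerate}
\end{LEM}

\begin{proof}[Proof for Lemma \ref{lem:concat}]
Run the plans in succession from $z_0$. With probability at least $1/2$, every $\Pi_n$ ends in $z_n$. For fixed $m$, the probability that this happens and none of $\Pi_{m+1},\ldots,\Pi_{m+l}$ changes $j$ is at most $(1-\varepsilon)^l$. So with probability at least $1/2$, cell $j$ changes infinitely often. Since $\Gamma_j$ is finite, the run then fails to converge. By Fubini's theorem, some fixed realization of the plans gives failure with positive probability. All its inputs meet the consistent set $K_w$, contrary to the standing assumption.
\end{proof}

Call cells $1$ and $2$ the \textit{targets}, and the others \textit{ordinary}. For a target $c$, let $\bar c$ be the other target. An \textit{edge in direction $i$} is an ordered pair $(x,y)$ of neighbours that differ at the ordinary cell $i$ and whose domain contains both targets. The \textit{line} through $y$ in direction $i$ consists of $y$ and its $r-1$ neighbours in that direction. We need three kinds of limiting probabilities.

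\begin{enumerate}
\item[(a)] Let $x^c$ result from $x$ by advancing the value at the target $c$ cyclically by one. For an edge $(x,y)$ in direction $i$, the \textit{exchange} for $(x,y,c)$ forces the set consisting of the restrictions of $y$ and $x^c$ to $\{i,c\}$. It is true at both $y$ and $x^c$, and takes $x$ to one of them. Let $\theta^c(x,y)$ be the probability of reaching $x^c$.
\item[(b)] For the same edge, start from $x\cap y$, which is undefined at $i$, and force the set consisting of the restrictions of $x$ and $y$ to $\{i\}$. Let $g(x,y)$ be the probability of reaching $x$. Then $g(x,y)+g(y,x)=1$.
\item[(c)] For a set $T$ of $k$ ordinary cells in $\operatorname{dom}x$, start from $x$ and force the set of neighbours of $x|_T$. Let $P_T(x,x')$ be the probability of reaching $x'$. This distribution is concentrated on the neighbours of $x$ in directions belonging to $T$.
\end{enumerate}

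We now define the harm that can be done to a target $c$ when the agent is in state $x$, the truth is the neighbouring state $y$, and a set $S$ of auxiliary cells is available. Let $\ell$ be the line through $y$ in direction $i$, and let $S$ be a set of ordinary cells in $\operatorname{dom}y\setminus\{i\}$. By recursion on $|S|$, let $h^c_S(\cdot,y)$ be the least function $f:\ell\to[0,1]$ with $f(y)=0$ such that, for all $x\in\ell\setminus\{y\}$ and all $k$-element sets $T$ with $i\in T\subseteq S\cup\{i\}$,
\begin{align}
f(x)&\geq\theta^c(x,y)/r,\label{eq:base}\\
f(x)&\geq\sum_{x'\in\ell}P_T(x,x')f(x')\notag\\
&\quad+\sum_{x'\notin\ell}P_T(x,x')\Big(h^c_{S\setminus T}(x',x)+\big(1-h^c_{S\setminus T}(x',x)\big)f(x)\Big).\label{eq:step}
\end{align}

The right-hand side of \eqref{eq:step} is at most $1$, and is continuous and non-decreasing in $f$. So the least solution exists and is the limit of the following process. Begin with equality in \eqref{eq:base}. Then go through the pairs $(x,T)$ cyclically, raising $f(x)$ to the right-hand side of \eqref{eq:step} whenever that is larger.

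We have $h^c_\emptyset=\theta^c/r$ on edges. The right-hand side of \eqref{eq:step} is also non-decreasing in the values of $h^c_{S\setminus T}$. Hence, by induction, $h^c_S\leq h^c_{S'}$ whenever $S\subseteq S'$.

\begin{LEM}\label{lem:attack}
Let $y,i,\ell,S,c$ be as above and let $\delta>0$. There is a plan, true at $y$ and using only cells in $S\cup\{i,c\}$, which from each $x\in\ell$ changes $c$ at some step with probability at least $h^c_S(x,y)-\delta$, and ends in $y$ with probability at least $1-\delta$.
\end{LEM}

We call such a plan an \textit{attack} for $(y,i,S,c)$.

\begin{proof}[Proof for Lemma \ref{lem:attack}]
The last requirement can always be met by finishing with a forcing of the single state $y|_{S\cup\{i,c\}}$. Call a function $f$ on $\ell$ \textit{attainable} iff, for every $\delta>0$, the other requirements can be met with $f$ in place of $h^c_S(\cdot,y)$. Limits of attainable functions are attainable. We use induction on $|S|$ and follow the process that defines $h^c_S$.

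The initial function is attainable: draw $x\in\ell\setminus\{y\}$ uniformly and present the exchange for $(x,y,c)$.

Suppose that $f$ is attainable, and fix $x$ and $T$. Precede a plan for $f$ by the following prefix. First force the neighbours of $x|_T$. Then, for each $j\in T\setminus\{i\}$ in turn, present an attack for $(x,j,S\setminus T,c)$, which exists by induction.

The forcing is true at every member of $\ell\setminus\{x\}$. So are these attacks, because they are true at $x$ and do not use $i$. Hence the prefix is true at $y$, and by Lemma~\ref{lem:basic}(2) it has no effect on any member of $\ell\setminus\{x\}$. The values of $f$ at those states are retained.

Started at $x$, the forcing leads to $x'$ with probability $P_T(x,x')$. If $x'\in\ell$, the rest of the prefix has no effect, and the old plan is run from $x'$. Otherwise $x'$ differs from $x$ at some $j\in T\setminus\{i\}$. The attacks preceding the one for $j$ do not use $j$, so they are true at $x'$ and have no effect. Up to a small error, the attack for $j$ changes $c$ with probability at least $h^c_{S\setminus T}(x',x)$, and returns the agent to $x$. The remaining attacks have no effect on $x$, and the old plan is then run from $x$ with fresh randomness.

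So the probability of changing $c$ from $x$ is at least the right-hand side of \eqref{eq:step}, up to an arbitrarily small error. Each step of the process thus preserves attainability.
\end{proof}

A \textit{condition} is a state whose domain consists of ordinary cells. An edge is \textit{above} a condition iff both its members extend that condition. The next argument follows the idea of locking sequences \citep{BlumBlum75}.

\begin{LEM}\label{lem:bounds}
There are a condition $z$ and a number $C\geq1$ such that, for every edge $(x,y)$ above $z$, every target $c$ and every $S$ for which $h^c_S(x,y)$ is defined,
\[0<h^c_\emptyset(x,y)\leq h^c_S(x,y)\leq\min\{1/4,\ C^2h^c_\emptyset(x,y)\}.\]
\end{LEM}

\begin{proof}[Proof for Lemma \ref{lem:bounds}]
We establish three claims.

\medskip
\noindent\textit{(i) $\theta^c(x,y)>0$ for every edge.}

Suppose that it vanishes for an edge in direction $i$. Present the exchange for $(x,y,c)$ and then force the single state $x|_{\{i\}}$. This plan is true at $x^c$. With probability arbitrarily close to $1$, it takes $x$ to $y$ and back to $x$. This contradicts Lemma~\ref{lem:concat}, with $j=i$ and all $z_n=x$.

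\medskip
\noindent\textit{(ii) There are a condition $z'$ and a number $M\geq1$ such that}
\begin{equation}\label{eq:reverse}
h^c_S(y,x)\leq M\,\theta^{\bar c}(x,y)
\end{equation}
\textit{for all edges $(x,y)$ above $z'$ and all $c$ and $S$.}

Fix $c$ and an assignment $a$ of values to the two targets. We show that every condition has an extension above which \eqref{eq:reverse} holds, with some $M$, for this $c$ and for edges that agree with $a$. Treating the finitely many pairs $(c,a)$ in succession then proves (ii).

Suppose that some condition $z^0$ has no such extension. Put $x_0=z^0\cup a$. For any prescribed numbers $M_n\geq1$, we can recursively choose edges $(x_n,y_n)$, with directions $i_n$, and sets $S_n$, such that $x_n\supseteq x_{n-1}$ and $h_n>M_n\theta_n$, where
\[h_n=h^c_{S_n}(y_n,x_n),\qquad\theta_n=\theta^{\bar c}(x_n,y_n).\]
Let a \textit{round} consist of the exchange for $(x_n,y_n,\bar c)$ followed by an attack for $(x_n,i_n,S_n,c)$. A round is true at $x_n^{\bar c}$, since the attack is true at $x_n$ and does not use $\bar c$. From $x_n$, the exchange leads to $y_n$ except with probability $\theta_n$. From $y_n$, the attack changes $c$ with probability at least $h_n$ and returns to $x_n$, up to a small error.

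Let $\Pi_n$ extend $x_{n-1}$ to $x_n$ as in Lemma~\ref{lem:basic}(1), and then present $N=\lceil\sqrt{M_n}/h_n\rceil$ rounds. Note that $N\leq2\sqrt{M_n}/h_n$. Up to an arbitrarily small error, $\Pi_n$ changes $c$ and ends in $x_n$ except with probability at most
\[N\theta_n+(1-h_n)^N\leq2/\sqrt{M_n}+\exp(-\sqrt{M_n}).\]
Prescribe $M_n$ so that this is less than $2^{-n-1}$. All the plans are true at $w=\bigcup_nx_n^{\bar c}$, which contradicts Lemma~\ref{lem:concat}.

\medskip
\noindent\textit{(iii) For every $\varepsilon>0$ there is a condition $z\supseteq z'$ such that $g(x,y)\,h^c_S(x,y)\leq\varepsilon$ for all edges $(x,y)$ above $z$ and all $c$ and $S$.}

Again treat one pair $(c,a)$ at a time, and suppose that some condition $z^0$ has no suitable extension. Put $y_0=z^0\cup a$. Recursively choose edges $(x_n,y_n)$, with directions $i_n$ and with both members extending $y_{n-1}$, and sets $S_n$, such that
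\[g(x_n,y_n)\,h^c_{S_n}(x_n,y_n)>\varepsilon.\]
Let $\Pi_n$ extend $y_{n-1}$ to $x_n\cap y_n$, perform the forcing described in (b), and then present an attack for $(y_n,i_n,S_n,c)$. With sufficiently small errors, it changes $c$ with probability at least $\varepsilon$ and ends in $y_n$ with probability at least $1-2^{-n-1}$. All the plans are true at $w=\bigcup_ny_n$, which contradicts Lemma~\ref{lem:concat}.

\medskip
Now put $C=Mr$ and take $z$ from (iii) with $\varepsilon=1/(8C)$. Above $z$, inequality \eqref{eq:reverse} reads
\begin{equation}\label{eq:swap}
h^c_S(y,x)\leq C\,h^{\bar c}_\emptyset(x,y).
\end{equation}
Applying it twice gives $h^c_S(y,x)\leq C^2h^c_\emptyset(y,x)$ for every edge above $z$. For the bound $1/4$, orient a given pair of neighbours so that $g(x,y)\geq1/2$. By (iii), $h^c_S(x,y)\leq1/(4C)$ for both targets and all $S$. By \eqref{eq:swap}, $h^c_S(y,x)\leq1/4$ as well. Positivity follows from (i).
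\end{proof}

Fix $z$ and $C$ as in Lemma~\ref{lem:bounds}, and write $h_S$ for $h^1_S$. Let $T$ be a set of $k$ ordinary cells outside $\operatorname{dom}z$. A \textit{$T$-cube} is a set of $r^k$ states extending $z$ that agree outside $T$ and have a common domain containing $T$ and the targets.

\begin{LEM}\label{lem:gain}
Let $Q$ be a $T$-cube, and let $S$ be a set of ordinary cells in its domain, disjoint from $T$. Then some edge $(x,y)$ in $Q$, with direction $i$, satisfies
\[h_{S\cup(T\setminus\{i\})}(x,y)\geq\tfrac32\,h_S(x,y).\]
\end{LEM}

\begin{proof}[Proof for Lemma \ref{lem:gain}]
Write $P=P_T$. On lines in direction $i$, write $h=h_S$ and $h^+=h_{S\cup(T\setminus\{i\})}$. For $x\in Q$ and $i\in T$, with $x'$ ranging over the line through $x$ in direction $i$, put
\[R(x,i)=\sum_{x'}P(x,x'),\qquad E(x,i)=\sum_{x'}P(x,x')\,h(x',x),\]
and define $E^+(x,i)$ in the same way from $h^+$.

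Let $(x,y)$ be an edge on a line $\ell\subseteq Q$ in direction $i$. Rearranging \eqref{eq:step} for $h^+$, and using $h^+(x,y)\leq1/4$, gives
\begin{equation}\label{eq:local}
R(x,i)\,h^+(x,y)-\sum_{x'\in\ell}P(x,x')\,h^+(x',y)\ \geq\ \frac34\sum_{j\in T\setminus\{i\}}E(x,j).
\end{equation}
If $R(x,i)$ were $0$, the left-hand side would vanish. The right-hand side would be positive, since $P(x,\cdot)$ has total mass $1$ and $h$ is positive on edges. So all $R(x,i)$, and therefore all $E(x,i)$, are positive.

Take a stationary distribution of the Markov chain on $\ell$ with transition probabilities $P(x,x')/R(x,i)$, and divide its value at each $x$ by $R(x,i)$. This gives a non-zero function $\pi\geq0$ on $\ell$ with
\[\pi(x')R(x',i)=\sum_{x\in\ell}\pi(x)P(x,x')\qquad(x'\in\ell).\]
Multiply \eqref{eq:local} by $\pi(x)$ and sum over $x\in\ell\setminus\{y\}$. Recall that $h^+(y,y)=0$. For $x'\neq y$, the coefficient of $h^+(x',y)$ on the left is $\pi(y)P(y,x')$. Hence
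\[\pi(y)E^+(y,i)\ \geq\ \frac34\sum_{x\in\ell\setminus\{y\}}\ \sum_{j\in T\setminus\{i\}}\pi(x)E(x,j).\]
This holds for every $y\in\ell$. In particular $\pi$ vanishes nowhere, since $\pi(y)=0$ would force $\pi=0$. The double sum has $(r-1)(k-1)=\lambda$ terms. By the inequality of arithmetic and geometric means,
\[\pi(y)E^+(y,i)\ \geq\ \frac{3\lambda}{4}\prod_{x\in\ell\setminus\{y\}}\ \prod_{j\in T\setminus\{i\}}\big(\pi(x)E(x,j)\big)^{1/\lambda}.\]

Multiply these inequalities over all $(y,i)\in Q\times T$, using one function $\pi$ for each line. On each line, every $\pi(x)$ occurs with total exponent $1$ on both sides, and cancels. Each $E(x,j)$ occurs on the right for $k-1$ directions $i$ and, in each direction, for $r-1$ states $y$. So it too has total exponent $1$, and
\[\prod_{(y,i)}E^+(y,i)\ \geq\ \Big(\frac{3\lambda}{4}\Big)^{kr^k}\prod_{(y,i)}E(y,i).\]
Since $\lambda\geq2$, some pair satisfies $E^+(y,i)\geq\frac32E(y,i)>0$. These are sums with the same non-negative coefficients, so $h^+(x,y)\geq\frac32h(x,y)$ for some edge $(x,y)$ in direction $i$.
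\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:random}]
By Observation~\ref{obs:zeroone} with $\Phi=\Gamma$, it suffices to refute the standing assumption. Fix values on the targets, and let $J$ be a set of $n$ ordinary cells outside $\operatorname{dom}z$. Consider the states with domain $\operatorname{dom}z\cup\{1,2\}\cup J$ that extend $z$ and have these target values. For $0\leq s<n$, put
\[G(s)=\Ex\log\frac{h_S(x,y)}{h_\emptyset(x,y)},\]
where $(x,y)$ is a uniformly random edge among these states, $i\in J$ is its direction, and $S$ is a uniformly random $s$-element subset of $J\setminus\{i\}$. By Lemma~\ref{lem:bounds},
\begin{equation}\label{eq:bounded}
0\leq G(s)\leq2\log C.
\end{equation}

Let $s+k\leq n$. Draw disjoint sets $S,T\subseteq J$ of sizes $s$ and $k$ uniformly, then a uniformly random $T$-cube among our states, and then a uniformly random edge of that cube, with direction $i$. By symmetry the edge is uniformly distributed among all our edges. Given the edge, $S$ and $S\cup(T\setminus\{i\})$ are uniformly distributed among the subsets of $J\setminus\{i\}$ of sizes $s$ and $s+k-1$. Therefore
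\[G(s+k-1)-G(s)=\Ex\log\frac{h_{S\cup(T\setminus\{i\})}(x,y)}{h_S(x,y)}.\]
The logarithm is never negative. A cube has $m=k(r-1)r^k$ edges, and by Lemma~\ref{lem:gain} the logarithm is at least $\log(3/2)$ on one of them. So
\[G(s+k-1)\geq G(s)+\frac{\log(3/2)}{m}.\]
Neither $m$ nor $C$ depends on $n$. For large $n$, iterating this inequality contradicts \eqref{eq:bounded}.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main}]
We have $\lambda=0$ iff $k=1$ or $r=1$, and $\lambda=1$ iff $k=r=2$. So the positive claims follow from Observations~\ref{obs:admissible} and~\ref{obs:harmonic} and Theorem~\ref{thm:positive}. If $\lambda\geq1$, every $(2,2)$-problem is a $(k,r)$-problem. Hence Theorem~\ref{thm:det} gives the negative claim in part 1, and Observation~\ref{obs:admissible} with Theorem~\ref{thm:internal} gives that in part 2. Theorem~\ref{thm:random} gives that in part 3.
\end{proof}

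\end{document}
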